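# Optimal Quantum State Certification Even Before the Hypothesis Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

In state certification, one tests whether an unknown state $\rho$ equals a hypothesis $\sigma$ or is $\epsilon$-far from it in trace norm. For hypotheses of rank $r$, this takes $\Theta(r/\epsilon^2)$ copies, and the known optimal testers use $\sigma$ to decide what to measure. We ask what happens if $\sigma$ is revealed only after every copy has been measured.

We show that the delay costs only a constant factor. A single measurement on $n$ copies, depending only on $n$ and the dimension $d$, produces a classical record from which any rank-$r$ hypothesis can be certified to accuracy $O(\sqrt{r/n})$. For general hypotheses, this improves the best previous bound in this model from $O(d^{3/2}/\epsilon^2)$ to the optimal $O(d/\epsilon^2)$.

With $t$-copy measurements, we show that the output of a standard tomography algorithm certifies any hypothesis from $O(\max\{d/\epsilon^2,\min\{d^2/(\sqrt t\epsilon^2),d^2/(t\epsilon^4)\}\})$ copies. This removes both the hypothesis-dependent measurements and the logarithmic factors from the tradeoff of Wadhwa and Chen.

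The delay does cost entanglement. A pure hypothesis known in advance is certified optimally one copy at a time. For one revealed afterwards, we determine the $t$-copy complexity up to logarithms, even with adaptivity. Unless $d$ is very small, the optimal rate requires measuring a constant fraction of all the copies jointly.

## 1 Introduction

Certifying a quantum state is much cheaper than learning it. In dimension $d$, testing whether $\rho=\sigma$ or $\|\rho-\sigma\|_1\ge\epsilon$ takes $\Theta(d/\epsilon^2)$ copies [OW15, BOW19], a factor $d$ fewer than tomography. However, tomography leaves a classical description that can be compared with any hypothesis later. An optimal certification experiment is built around one hypothesis, and a revised hypothesis calls for a new experiment.

Wadhwa and Chen [WC26] recently connected the two tasks. To certify with measurements on $t$ copies at a time, they run a tomography algorithm on batches of copies and take inner products of its outputs. This part of their tester measures $\rho$ without reference to $\sigma$. On its own, their analysis of it stops at $d^{3/2}/\epsilon^2$ copies, because of a variance term proportional to $\operatorname{tr}(\rho\sigma)$. To reach $\tilde O(d/\epsilon^2)$, they first project the copies onto spectral subspaces of $\sigma$. This suggests the following question.

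> *Does an optimal tester need to know the hypothesis at the time it measures?*

Call a tester *oblivious* if it first measures all its copies, independently of $\sigma$, and then decides using the classical record and the description of $\sigma$. The hypothesis is arbitrary, but is not chosen as a function of the record.

The best oblivious bound we know of for general hypotheses is $O(d^{3/2}/\epsilon^2)$, which single-copy measurements in a random basis already achieve [BCL20, CLO22]. For rank $r$, estimating $\operatorname{tr}\rho^2$ and $\operatorname{tr}(\rho\sigma)$ separately gives $O(r^2/\epsilon^4)$.

### 1.1 Our results

Testers must succeed with probability at least $.99$. Throughout, $d\ge2$ and $0<\epsilon\le1$. Let $\tau_r$ be the sum of all but the $r$ largest eigenvalues of $\sigma$.

**Theorem 1.1 (Optimal oblivious certification).** There is an absolute constant $C$ such that, for all $d$ and $n$, some measurement on $n$ copies has the following property. For every $\sigma$ and $1\le r\le d$ with $\tau_r\le r/n$, its outcome suffices to distinguish
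$$\rho=\sigma\qquad\text{from}\qquad\|\rho-\sigma\|_1\ge C\sqrt{r/n}.$$

Thus $O(r/\epsilon^2)$ copies suffice for rank-$r$ hypotheses, with no assumption on $\rho$. This is optimal even for testers that know $\sigma$ in advance [OW15]. The measurement depends on neither $r$ nor $\epsilon$. By repetition, one record from $O(r\log(2M)/\epsilon^2)$ copies certifies $M$ such hypotheses simultaneously.

For worst-case hypotheses, tomography data alone are enough, at every batch size.

**Theorem 1.2 (Limited entanglement).** Repeating the tomography measurement of [PSTW25] on batches of at most $t$ copies gives an oblivious tester for all $d$-dimensional hypotheses with copy complexity
$$O\Big(\max\Big\{\frac d{\epsilon^2},\ \min\Big\{\frac{d^2}{\sqrt t\,\epsilon^2},\frac{d^2}{t\epsilon^4}\Big\}\Big\}\Big).$$

The corresponding bound in [WC26] has additional logarithmic factors and uses measurements that depend on $\sigma$. For large $d$ and $\epsilon=O(d^{-2}t^{-3/2})$, Theorem 1.2 matches their lower bound for fixed measurements up to a constant.

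In Theorem 1.2, batches of size $d^2$ give the optimal rate at every precision. The batch size needed for the rank-dependent rate behaves differently.

**Theorem 1.3 (Pure hypotheses).** Pure hypotheses can be certified obliviously with fixed $t$-copy measurements and copy complexity
$$O\Big(\max\Big\{\frac1{\epsilon^2},\ \min\Big\{\frac{\sqrt d}{\epsilon^2},\frac1{t\epsilon^4}\Big\}\Big\}\Big).$$
Conversely, let $\epsilon\le1/2$. An oblivious tester for pure hypotheses that makes $N$ adaptive $t$-copy measurements, using $n=Nt$ copies, must satisfy
$$\Big(\sqrt{nt}+\frac n{\sqrt d}\Big)\log(eN)=\Omega(1/\epsilon^2).\tag{1.1}$$

Together with the elementary $\Omega(1/\epsilon^2)$ bound, this determines the complexity within a factor $O(\log^2(1/\epsilon))$.

If $n=O(1/\epsilon^2)$ and $d$ exceeds a sufficiently large multiple of $\log^2(1/\epsilon)$, then (1.1) forces $N=O(1)$. The optimal rate then requires $t=\Omega(1/\epsilon^2)$, whereas a tester that knows $\sigma$ attains it with $t=1$.

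### 1.2 Technical overview

**A diagonal block.** We start from the inner-product statistic of [WC26] and reweight its matrix entries in the eigenbasis of $\sigma$, in the manner of the Bures $\chi^2$-divergence used in [BOW19]. The reweighting is classical post-processing. It tests a diagonal block of dimension $O(\sqrt n)$. We handle the rest of $\rho$ in two ways, depending on $r$.

**Large rank.** For convex $f$, consider the Bregman divergence
$$\operatorname{tr}f(\rho)-\operatorname{tr}f(\sigma)-\operatorname{tr}\big(f'(\sigma)(\rho-\sigma)\big).$$
Its nonlinear dependence on $\rho$ is purely spectral, so weak Schur sampling can estimate that part without knowing $\sigma$. Unbiased tomography estimates the linear part.

The choice $f(x)=x^2$ gives the squared Hilbert–Schmidt distance, for which large eigenvalues cause too much noise. We use a polynomial that is roughly quadratic below $1/\sqrt t$ and roughly linear above it. With $t=\Theta(n)$, this gives the optimal rate for $r\gtrsim\sqrt n$.

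**Small rank.** For $r\lesssim\sqrt n$, we must detect mass of order $r/n$ outside the support of $\sigma$. This is below the $1/\sqrt n$ noise of the tomography estimate.

We randomly purify the copies. If $\rho=\sigma$, the resulting registers lie in a subspace $V$ of dimension at most $r^2$. Once $\sigma$ is revealed, the three parts of our record are used as follows.

1. The first yields a vector $\phi\in V$ occupied by all but $O(r^2)$ registers.
2. The second counts the registers in $V\cap\phi^\perp$, to within $O(r)$.
3. The third consists of classical shadows of groups of registers. It counts all registers in $\phi^\perp$, also to within $O(r)$.

The difference of the two counts is the number of registers outside $V$. The vector $\phi$ is used only in post-processing.

**The lower bound.** We perturb a random pure hypothesis by Brownian motion. The tester's advantage is controlled by the Laplacian of its likelihood, which is the squared modulus of a product of holomorphic polynomials. An integration by parts controls the singularities at their zeros, and martingale inequalities handle adaptivity.

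### 1.3 Discussion

**Fidelity and instance optimality?** Our guarantees are in trace norm and depend on an approximate rank. We do not know whether oblivious testers can match the fidelity bound of [BOW19] or the instance-optimal bounds of [OW26].

**The full tradeoff at intermediate rank?** Theorems 1.2 and 1.3 address general and pure hypotheses. The optimal joint dependence on $r$ and $t$ remains open.

**Efficient implementation?** We bound only the number of copies. We make no claim about gate complexity or the cost of post-processing.

### 1.4 Related work

**Certification.** The closest work is [WC26]. Its authors ask whether the $\operatorname{tr}(\rho\sigma)$ term can be avoided without bucketing, and whether random purification [TWZ25] can give new certification algorithms. Sections 4.2 and 4.3 do these two things. The tester of [BOW19], and its batched version in [WC26, Appendix A], use $\sigma$ during the measurement.

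**Measuring first.** Classical shadows [HKP20, GPS24] predict linear functions chosen after the measurement. They give target-independent verification of pure states [FKMO24, HPS24], and [CEG+26] formalizes "measure first, ask later" certification for pure states. A related single-copy lower bound, for non-adaptive equivalence testing of mixed qubits in fidelity, appears in [SST26].

**Spectral statistics.** Lemma 3.5 uses the quantum Hoeffding decomposition of [GB10]. Bounding its kernels through derivatives of a scalar polynomial is also the method of [CGW26]. We include a proof of the case we need.

### 1.5 Organization

Section 2 gives preliminaries and Section 3 analyzes the estimators. Section 4 proves the upper bounds, and Section 5 proves (1.1).

## 2 Preliminaries

Write $\Delta=\rho-\sigma$. Let $q_1\ge\dots\ge q_d$ be the eigenvalues of $\sigma$, and let $\Pi_r$ project onto its first $r$ eigenvectors. We use $\|\cdot\|_p$ for Schatten norms, $|\cdot|$ for Euclidean length, and $P_W$ for the projector onto a subspace $W$. The absolute constant $C$ may change between occurrences.

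A decision rule *detects* a condition with error $\eta$ if it accepts with probability at least $1-\eta$ when $\rho=\sigma$, and rejects with probability at least $1-\eta$ whenever $\rho$ satisfies the condition.

If $\xi,\xi'$ are i.i.d. vectors in $\mathbb R^m$ with mean $\mu$ and covariance $\Sigma\preceq sI$, then
$$\mathbb E\langle\xi,\xi'\rangle=|\mu|^2,\qquad \operatorname{Var}\langle\xi,\xi'\rangle=2\mu^{\mathsf T}\Sigma\mu+\operatorname{tr}\Sigma^2\le2s|\mu|^2+ms^2.\tag{2.1}$$

*Weak Schur sampling* on $m$ copies measures the isotypic projectors of the symmetric group and returns a partition $\lambda\vdash m$. Its length $\ell(\lambda)$ is distributed as the length of the longest strictly decreasing subsequence of $m$ independent letters drawn from the spectrum [Wri16].

**Lemma 2.1.** On $\sigma^{\otimes m}$, if $\tau_{h-1}>0$, then $\Pr[\ell(\lambda)<h]\le2h^2/(m\tau_{h-1})$.

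*Proof.* Put $\delta=\tau_{h-1}/(2h)$. There are $h$ disjoint intervals of letters, each of mass at least $\delta$. If $q_h\ge\delta$, take the first $h$ singletons. Otherwise, greedily form intervals of mass in $[\delta,2\delta)$ from the letters $h,h+1,\dots$, whose total mass is $2h\delta$.

The expected time to see one letter from each interval, in decreasing order, is at most $h/\delta$. Apply Markov's inequality. ∎

## 3 Estimators for quantum states

### 3.1 Counting with Hayashi's POVM

Hayashi's POVM [Hay98] on $\mathrm{Sym}^m(\mathbb C^D)$ has elements $\binom{D+m-1}{m}|v\rangle\langle v|^{\otimes m}\,dv$, with $v$ a uniform unit vector. For $m=1$ it is the *uniform POVM*.

Fix a subspace $W$ of dimension $w$. Under $U(W)\times U(W^\perp)$, we have
$$\mathrm{Sym}^m(\mathbb C^D)=\bigoplus_j\mathrm{Sym}^j(W)\otimes\mathrm{Sym}^{m-j}(W^\perp),\tag{3.1}$$
and the nonzero summands are inequivalent irreducibles. In sector $j$, exactly $j$ registers lie in $W$. For a projector, the estimator of [GPS24] is a noisy reading of this count.

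**Lemma 3.1.** Let $v$ be the outcome of Hayashi's POVM and put $\hat j=(D+m)|P_Wv|^2-w$. The POVM that reports $\hat j$ is equivalent to measuring the sector $j$ and then applying a classical channel, for which
$$\mathbb E[\hat j\mid j]=j,\qquad\operatorname{Var}[\hat j\mid j]\le w+j.$$

*Proof.* The cases $w\in\{0,D\}$ are immediate. Otherwise, the POVM elements of $\beta=|P_Wv|^2$ commute with $U(W)\times U(W^\perp)$, so they are scalar on each sector.

Taking the trace over sector $j$ multiplies the $\mathrm{Beta}(w,D-w)$ density of $\beta$ by a multiple of $\beta^j(1-\beta)^{m-j}$. Given $j$, the law of $\beta$ is therefore $\mathrm{Beta}(w+j,D-w+m-j)$. Its mean and variance give the claim. ∎

**Lemma 3.2.** Let $w\ge1$, and take any state on $\mathrm{Sym}^{n+1}(\mathbb C^D)$. Apply Hayashi's POVM to the first $n$ registers and put $\phi=P_Wv/|P_Wv|$. Then
$$\Pr[\text{last register is found in }\phi^\perp]\le\Pr[\text{last register is found in }W^\perp]+w/n.$$

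*Proof.* Compress the operator for finding the last register in $\phi$ to $\mathrm{Sym}^{n+1}(\mathbb C^D)$. By (3.1), it is a scalar $\kappa_j$ on sector $j$, with $\kappa_0=0$.

For $j\ge1$, let $v_{j-1}$ be the component of $v^{\otimes n}$ in sector $j-1$. It is a uniform superposition over the placements of $j-1$ factors $\phi$, with the remaining factors proportional to $P_{W^\perp}v$. Hence the symmetric projection of $v_{j-1}\otimes\phi$ has squared length
$$\frac{\binom n{j-1}}{\binom{n+1}j}\,|v_{j-1}|^2=\frac j{n+1}|v_{j-1}|^2.$$
The integral of $|v_{j-1}|^2$ against $\binom{D+n-1}{n}dv$ is the dimension of sector $j-1$ of $\mathrm{Sym}^n(\mathbb C^D)$. Dividing by the dimension of sector $j$ of $\mathrm{Sym}^{n+1}(\mathbb C^D)$ gives
$$\kappa_j=\frac j{n+1}\cdot\frac j{j+w-1}\ge\frac{j-w}{n+1}.$$
Finally, $\mathbb Ej/(n+1)$ is the probability of finding the last register in $W$. ∎

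### 3.2 Unbiased estimation of a state and of a spectral sum

We use two results of Pelecanos, Spilecki, Tang and Wright.

**Fact 3.3 (Quasi-purification; [PSTW25, Section 6.2 and Lemma 6.2]).** There is an instrument that performs weak Schur sampling on $\rho^{\otimes m}$ and outputs $\lambda$ together with a state $\omega_\lambda$ on $\mathrm{Sym}^m(\mathbb C^d\otimes\mathbb C^{\ell(\lambda)})$. Tracing out the factors $\mathbb C^{\ell(\lambda)}$ and averaging over $\lambda$ gives $\rho^{\otimes m}$.

**Fact 3.4 ([PSTW25, Theorem 1.9]).** There is a $t$-copy measurement that outputs a weak Schur sample $\lambda$ and a Hermitian matrix $\hat\rho$ with $\mathbb E\hat\rho=\rho$. For every Hermitian $O$,
$$\operatorname{Var}\operatorname{tr}(O\hat\rho)\le\frac{2\operatorname{tr}(\rho O^2)+\alpha\operatorname{tr}O^2}{t},\qquad\alpha=\frac2{\sqrt t}.\tag{3.2}$$

Inequality (3.2) follows by pairing their second-moment formula with $O\otimes O$, dropping the nonpositive terms, and using $\mathbb E\ell(\lambda)\le2\sqrt t$. We call this the *tomography measurement*.

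For $t\ge2$, set
$$K=\lfloor\sqrt t\rfloor,\qquad f(x)=x+\frac{(1-x)^{K+1}-1}{K+1}.\tag{3.3}$$
Then $f(0)=0$ and $f'(x)=1-(1-x)^K$. On $[0,1]$, the polynomial $f$ is convex and $|f^{(m)}|\le K^{m-1}$ for $m\ge1$.

**Lemma 3.5.** There is a function $z$ of $\lambda\vdash t$ such that, for every $\rho$,
$$\mathbb Ez(\lambda)=\operatorname{tr}f(\rho),\qquad\operatorname{Var}z(\lambda)\le4/t.$$

*Proof.* The degree of $f$ is $K+1\le t$. Form an operator $Z$ by replacing each monomial $x^j$ of $f$ with the average of the $j$-cycles of $S_t$, using the identity for $j=1$. It is Hermitian and central, so measuring it returns a function $z(\lambda)$. Also, $\operatorname{tr}(ZX^{\otimes t})=\operatorname{tr}f(X)$ whenever $\operatorname{tr}X=1$.

Decompose the operators on each register as $\mathbb CI\oplus\mathcal M_0$, where $\mathcal M_0=\{A:\operatorname{tr}(\rho A)=0\}$. This gives
$$Z=\sum_{S\subseteq[t]}(H_{|S|})_S,$$
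with $H_m\in\mathcal M_0^{\otimes m}$ invariant under permuting the registers. The summands are orthogonal for the form $\operatorname{tr}(\rho^{\otimes t}A^\dagger B)$. Thus
$$\operatorname{Var}z=\sum_{m\ge1}\binom tm\operatorname{tr}(\rho^{\otimes m}H_m^\dagger H_m).$$

Let $E$ be traceless, and work in an eigenbasis of $\rho$ with eigenvalues $p_i$. Comparing coefficients of $s^m$ in $\operatorname{tr}(Z(\rho+sE)^{\otimes t})=\operatorname{tr}f(\rho+sE)$ gives
$$\binom tm\operatorname{tr}(H_mE^{\otimes m})=\frac1m\sum_{i_1,\dots,i_m}f'[p_{i_1},\dots,p_{i_m}]\,E_{i_1i_2}\cdots E_{i_mi_1}.$$
Here the brackets denote a divided difference, and the expansion can be checked on monomials.

The right side equals $\operatorname{tr}(G_mE^{\otimes m})$, where $G_m$ is a cyclic shift times a diagonal matrix. The mean value theorem for divided differences gives $\|G_m\|_\infty\le K^{m-1}/m!$. Moreover, $G_m=0$ for $m>K+1$.

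By polarization, a permutation-invariant element of $\mathcal M_0^{\otimes m}$ is determined by its pairings with $E^{\otimes m}$ for traceless $E$. So $\binom tmH_m$ is obtained by symmetrizing $G_m$ and projecting orthogonally onto $\mathcal M_0^{\otimes m}$. Neither step increases the seminorm defined by $\rho^{\otimes m}$. Since $K^2\le t$ and $K\le t/2$,
$$\operatorname{Var}z\le\sum_{m=1}^{K+1}\frac{K^{2m-2}}{m!\,t(t-1)\cdots(t-m+1)}\le\frac1t\sum_{m\ge1}\frac{2^{m-1}}{m!}\le\frac4t.\qquad∎$$

## 4 State certification upper bounds

We first state three tests and deduce Theorems 1.1 and 1.2. In the first two tests, $n$ is a positive even multiple of $t$, and the record consists of $n/t$ outcomes of the tomography measurement.

**Proposition 4.1 (Block test).** Let $P=\Pi_h$ with $1\le h\le4\sqrt n$. The record suffices to detect, with error $1/200$,
$$\|P\Delta P\|_1^2\ge C\,\frac hn\Big(1+\frac h{\sqrt t}\Big).$$

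**Proposition 4.2 (Bregman test).** Let $t\ge2$ and $1\le r\le d$. The record suffices to detect, with error $1/100$,
$$\|\Delta\|_1\ge2\tau_r+C\Big(\frac{1+r/\sqrt t}{\sqrt n}\Big)^{1/2}.$$

**Proposition 4.3 (Leakage test).** There is an absolute constant $0<c\le1$ and, for all $d,n$, a measurement on $3n$ copies with the following property. For all $\sigma$ and $r\le c\sqrt n$ with $\tau_r\le r/n$, its outcome suffices to detect, with error $1/200$,
$$\operatorname{tr}((I-\Pi_r)\rho)\ge Cr/n.$$

*Proof of Theorem 1.1.* Let $m=\lfloor n/5\rfloor$. We may assume $m\ge\max\{2,r\}$, since otherwise the claim is vacuous for large $C$. Apply the tomography measurement to two batches of $m$ copies, and the measurement of Proposition 4.3 to $3m$ further copies. Note that $\tau_r\le r/m\le1$.

If $r>c\sqrt m$, Proposition 4.2 has threshold $O(\sqrt{r/m})$.

If $r\le c\sqrt m$, run the block test with $P=\Pi_r$ and the leakage test, and accept if both accept. The gentle measurement inequality gives
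$$\|\Delta\|_1\le\|\Pi_r\Delta\Pi_r\|_1+2\sqrt{\operatorname{tr}((I-\Pi_r)\rho)}+2\sqrt{\tau_r}.$$
So if $\|\Delta\|_1$ exceeds a large multiple of $\sqrt{r/m}$, one of the two detected conditions holds. ∎

*Proof of Theorem 1.2.* Replace $t$ by $\min\{t,d^2,\lceil d/\epsilon^2\rceil\}$. This does not increase the claimed bound, and rounding $n$ to an even multiple of $t$ now costs only a constant factor.

For $n\ge d^2$, the block test with $h=d$ detects $\|\Delta\|_1^2\ge Cd^2/(\sqrt t\,n)$. This settles $t=1$.

For $t\ge2$, the Bregman test with $r=d$ detects $\|\Delta\|_1^2\ge Cd/\sqrt{tn}$, which is the smaller expression when $n<d^2$. For every $n$, we can therefore detect
$$\|\Delta\|_1^2\ge C\min\Big\{\frac{d^2}{\sqrt t\,n},\frac d{\sqrt{tn}}\Big\}.$$
Solving for $n$ proves the theorem. ∎

### 4.1 Testing a diagonal block

*Proof of Proposition 4.1.* Work in the real Hilbert–Schmidt space of Hermitian operators on the range of $P$, which has dimension $h^2$. In the eigenbasis of $\sigma$, define
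$$x_i=q_i+\alpha/2,\qquad X=\operatorname{diag}(x_1,\dots,x_h),\qquad(\mathcal WA)_{ij}=\frac{A_{ij}}{\sqrt{x_i+x_j}}.$$
Let $\bar\rho$ be the average of the first half of the estimates, and put $\xi=\mathcal W(P(\bar\rho-\sigma)P)$. Define $\xi'$ from the second half. Both have mean $\mu=\mathcal W(P\Delta P)$. Our statistic is $T=\langle\xi,\xi'\rangle$.

Since $x_ix_j\ge\alpha(x_i+x_j)/4$, we have $\|X^{-1/2}P\Delta PX^{-1/2}\|_2\le2|\mu|/\sqrt\alpha$. In particular,
$$P\Delta P\preceq\frac{2|\mu|}{\sqrt\alpha}X.$$
If $\|A\|_2=1$ and $O=\mathcal WA$, then $2\operatorname{tr}(XO^2)=1$. Hence (3.2) gives
$$\operatorname{Var}\langle A,\xi\rangle\le\frac2n\big(1+2\operatorname{tr}(\Delta O^2)\big)\le s:=\frac2n\Big(1+\frac{2|\mu|}{\sqrt\alpha}\Big).$$

Reject if $T\ge\Lambda h/(2n)$, for a large constant $\Lambda$. When $\rho=\sigma$, (2.1) gives $\mathbb ET=0$ and $\operatorname{Var}T\le4h^2/n^2$.

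Suppose instead that $|\mu|^2\ge\Lambda h/n$. Using $h/(\alpha n)\le2$, we get
$$u:=\frac{hs}{|\mu|^2}\le\frac2\Lambda+4\sqrt{\frac2\Lambda},\qquad\frac{\operatorname{Var}T}{|\mu|^4}\le2u+u^2.$$
By Chebyshev's inequality, the rule detects $|\mu|^2\ge\Lambda h/n$ with error $1/200$ once $\Lambda$ is large.

Finally, let $U$ be the sign of $P\Delta P$. Then
$$\|P\Delta P\|_1^2=\langle\mathcal W^{-1}U,\mu\rangle^2\le2\operatorname{tr}(XU^2)\,|\mu|^2\le(2+h\alpha)|\mu|^2.\qquad∎$$

### 4.2 Certification via a Bregman divergence

Take $f$ and $K$ from (3.3), and put $a=1/(4K)$. Let $P$ project onto the eigenvectors of $\sigma$ with eigenvalue greater than $a$, and let $Q=I-P$. Define
$$\mathcal B=\operatorname{tr}f(\rho)-\operatorname{tr}f(\sigma)-\operatorname{tr}(f'(\sigma)\Delta).$$

**Lemma 4.4.** We have $\mathcal B\ge0$ and, for every $r$,
$$\|\Delta\|_1\le2\|P\Delta P\|_1+16\sqrt{(1+ra)\mathcal B}+2\tau_r.$$

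*Proof of Proposition 4.2.* Each batch gives the unbiased estimate
$$z(\lambda)-\operatorname{tr}f(\sigma)-\operatorname{tr}(f'(\sigma)(\hat\rho-\sigma))$$
of $\mathcal B$. The observable $O=f'(\sigma)$ satisfies $0\preceq O\preceq I$ and $\operatorname{tr}O^2\le\operatorname{tr}O\le K$. By (3.2), the linear term has variance at most $4/t$. With Lemma 3.5, the whole estimate has variance at most $16/t$.

The average over batches thus has variance at most $16/n$. Thresholding it detects $\mathcal B\ge C/\sqrt n$ with error $1/200$.

Since $\operatorname{rank}P\le4\sqrt t$, Proposition 4.1 detects $\|P\Delta P\|_1^2\ge C/\sqrt n$. We omit this test if $P=0$. Accept if both tests accept, and apply Lemma 4.4. ∎

*Proof of Lemma 4.4.* Let $(p_i,u_i)$ and $(q_j,v_j)$ be the eigenpairs of $\rho$ and $\sigma$. Then
$$\mathcal B=\sum_{i,j}|\langle u_i,v_j\rangle|^2\,b(p_i,q_j),\qquad b(p,q)=(p-q)^2\int_0^1(1-s)f''(q+s(p-q))\,ds\ge0.$$
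On $[0,2a]$ we have $f''\ge K/2$. If $q\le a$, the argument of $f''$ stays in this interval for $s\le a/(p+a)$. Therefore
$$b(p,q)\ge\frac{(p-q)^2}{16(p+a)}\qquad(q\le a).$$
Because $\langle u_i,\Delta v_j\rangle=(p_i-q_j)\langle u_i,v_j\rangle$, it follows that
$$\|(\rho+aI)^{-1/2}\Delta Q\|_2\le4\sqrt{\mathcal B}.\tag{4.1}$$

Let $E$ project onto the positive eigenspace of $\Pi_r\sigma-\rho$. It has rank at most $r$, and
$$\tfrac12\|\Delta\|_1=\operatorname{tr}(\sigma-\rho)_+\le\operatorname{tr}(E(\Pi_r\sigma-\rho))+\tau_r\le|\operatorname{tr}(E\Delta)|+\tau_r.$$
Writing $\Delta=P\Delta P+\Delta Q+Q\Delta P$ and taking the adjoint of the last term gives
$$|\operatorname{tr}(E\Delta)|\le\|P\Delta P\|_1+|\operatorname{tr}(E\Delta Q)|+|\operatorname{tr}(EP\Delta Q)|.$$
For $A\in\{E,EP\}$ we have $\|A(\rho+aI)^{1/2}\|_2^2\le1+ra$. By Cauchy–Schwarz and (4.1), each of the last two terms is at most $4\sqrt{(1+ra)\mathcal B}$. ∎

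### 4.3 Detecting leakage via random purification

Fix $\eta=1/1200$, $C_1=4/\eta$ and $C_0=8(C_1+1)/\eta$. Put $c=1/(C_1\sqrt{C_0})$.

**Algorithm 1 (measurement on $3n$ copies).**

1. Apply Fact 3.3. Record $\ell=\ell(\lambda)$. Each register is now $\mathcal H=\mathbb C^d\otimes\mathbb C^\ell$.
2. Apply Hayashi's POVM to the first $n$ registers and record $v_0$.
3. Apply Hayashi's POVM to the next $n$ registers and record $v_1$.
4. Put $b=C_0\ell^2$ and $k=\lfloor n/b\rfloor$. If $k\ge1$, form $b$ disjoint groups of $k$ among the last $n$ registers. Apply the uniform POVM on $\mathcal H^{\otimes k}$ to each, and record $u_1,\dots,u_b$.

The state $\omega_\lambda$ need not be a mixture of tensor powers. The analysis uses only its symmetry and its marginal.

*Proof of Proposition 4.3.* We describe the decision rule and then analyze it through an equivalent classical experiment.

**The rule.** Let $h\ge1$ be the least integer with $\tau_h\le C_1h^2/n$. Then $h\le r$. Define
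$$V_0=\operatorname{ran}\Pi_h\otimes\mathbb C^\ell,\quad V=\operatorname{ran}\Pi_r\otimes\mathbb C^\ell,\quad\phi=\frac{P_{V_0}v_0}{|P_{V_0}v_0|},\quad W=V\cap\phi^\perp.$$
Reject if $\ell>C_1r$. Otherwise $b\le n$, so $\gamma:=k/n$ lies in $[1/(2b),1/b]$. Compute
$$\hat X=2\big((d\ell+n)|P_Wv_1|^2-\dim W\big),\qquad \hat F=\frac1b\sum_{i=1}^b\Big(\big((d\ell)^k+1\big)|\langle u_i,\phi^{\otimes k}\rangle|^2-1\Big).$$
For $x\ge0$, let
$$g(x)=\prod_{i=0}^{k-1}\Big(1-\frac x{2n-i}\Big)_+,$$
where $x_+=\max\{x,0\}$. For a constant $C_2$ chosen below, accept exactly when
$$\hat F\ge\tfrac12\qquad\text{and}\qquad g(\hat X_+)-\hat F\le C_2\gamma r.$$
Inspecting the factors shows that $g(0)=1$, that $g$ is $\gamma$-Lipschitz, and that
$$g(x+y)\le g(x)e^{-\gamma y/2}\qquad(x,y\ge0).\tag{4.2}$$

**An equivalent experiment.** After step 2, imagine labelling each of the remaining $2n$ registers by measuring the decomposition $\mathbb C\phi\oplus W\oplus V^\perp$. Let $X$ and $Y$ count the labels $W$ and $V^\perp$.

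Apply Lemma 3.1 to the block in step 3, and with $m=w=1$ to each group in step 4. It shows that $(\hat X,\hat F)$ can be generated from the labels by independent classical channels, with the correct joint law given $(\lambda,v_0)$.

The subspace $V^\perp$ does not depend on $v_0$. So Fact 3.3 gives, unconditionally,
$$Y\sim\operatorname{Binomial}\big(2n,\operatorname{tr}((I-\Pi_r)\rho)\big).\tag{4.3}$$

Now condition on $(\lambda,v_0,X,Y)$, with $\ell\le C_1r$. By symmetry, the labels are in uniformly random order. The number of $W$ labels in the block of step 3 is hypergeometric, with mean $X/2$ and variance at most $X/2$. Each group in step 4 has only $\phi$ labels with probability $g(X+Y)$, and these events have nonpositive pairwise covariances. Lemma 3.1 therefore gives
$$\mathbb E\hat X=X,\quad\operatorname{Var}\hat X\le4(r\ell+X),\qquad\mathbb E\hat F=g(X+Y),\quad\operatorname{Var}\hat F\le3/b.$$
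Except with probability $2\eta$, we then have
$$|\hat X-X|\le2\sqrt{\frac{r\ell+X}\eta},\qquad|\hat F-g(X+Y)|\le\sqrt{\frac3{\eta b}}\le\frac14.\tag{4.4}$$

Here $b=O(r^2)$ and $b^{-1/2}\le2\gamma\sqrt b=O(\gamma r)$. So there is an absolute constant $C_3$ such that (4.4) and $X\le6b$ imply
$$\big|\,[g(\hat X_+)-\hat F]-[g(X)-g(X+Y)]\,\big|\le C_3\gamma r.\tag{4.5}$$
Set $C_2=C_3+2/\eta$.

**Completeness.** Let $\rho=\sigma$. A strictly decreasing subsequence has at most $r$ letters from $[r]$, and the expected number of other letters in the word is $3n\tau_r\le3r$. Thus $\Pr[\ell>C_1r]\le\eta$.

If $h\ge2$, the minimality of $h$ and Lemma 2.1 give $\Pr[\ell<h]\le8/(3C_1)\le\eta$. If $h=1$, this probability is zero.

Let $y_\lambda$ be the probability that a register of $\omega_\lambda$ is found outside $V_0$, so that $\mathbb Ey_\lambda=\tau_h$. Lemma 3.2, applied to $V_0$, gives
$$\mathbb E[X+Y\mid\lambda]\le2ny_\lambda+2h\ell.$$
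Consequently,
$$\mathbb E\Big[\frac{X+Y}{\ell^2}\mathbf 1_{\{\ell\ge h\}}\Big]\le\frac{2n\tau_h}{h^2}+2\le2C_1+2.$$
By Markov's inequality, $\Pr[\ell\ge h\text{ and }X+Y>b/4]\le\eta$. Also $\Pr[Y>2r/\eta]\le\eta$, by (4.3).

With probability at least $1-6\eta=199/200$, none of these four events occurs and (4.4) holds. Then $g(X+Y)\ge1-\gamma b/4\ge3/4$, so $\hat F\ge1/2$. By (4.5),
$$g(\hat X_+)-\hat F\le\gamma Y+C_3\gamma r\le C_2\gamma r,$$
and the rule accepts.

**Soundness.** Let $\rho$ be arbitrary. Suppose that the rule accepts and (4.4) holds. Then $g(X+Y)\ge1/4$, so (4.2) gives $X+Y\le(2\log4)/\gamma\le6b$. Thus (4.5) applies. Using (4.2) again,
$$\frac{\gamma Y}8\le g(X+Y)(e^{\gamma Y/2}-1)\le g(X)-g(X+Y)\le(C_2+C_3)\gamma r.$$
Hence $Y\le8(C_2+C_3)r$.

If $\operatorname{tr}((I-\Pi_r)\rho)\ge Cr/n$ with $C$ large, this last event has probability at most $\eta$, by (4.3) and Chebyshev's inequality. The rule then accepts with probability at most $3\eta$. ∎

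### 4.4 Pure hypotheses

*Proof of the upper bound in Theorem 1.3.* Let $\sigma=|\phi\rangle\langle\phi|$. We use the better of two testers.

The first applies the tomography measurement with $t=1$. By (3.2), the average of $n/2$ estimates has covariance at most $(8/n)I$. Subtract $\sigma$ and project onto the $(2d-1)$-dimensional space of Hermitian matrices whose $\phi^\perp\times\phi^\perp$ block vanishes. The resulting vector has mean $\mu$ with $|\mu|\ge|\Delta\phi|$.

Each term of
$$\Delta=\Delta\sigma+\sigma\Delta(I-\sigma)+(I-\sigma)\rho(I-\sigma)$$
has trace norm at most $|\Delta\phi|$. So $|\mu|\ge\|\Delta\|_1/3$, and (2.1) shows that $O(\sqrt d/\epsilon^2)$ copies suffice.

The second applies the uniform POVM to groups of $k=\min\{t,\lfloor1/\epsilon^2\rfloor\}$ copies. By Lemma 3.1, each group gives an unbiased estimate of $\langle\phi,\rho\phi\rangle^k$ with variance at most $3$. This mean is $1$ if $\rho=\sigma$. If $\|\Delta\|_1\ge\epsilon$, it is at most $(1-\epsilon^2/4)^k\le1-k\epsilon^2/8$. Thus $O(1/(k\epsilon^4))$ copies suffice. ∎

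## 5 Lower bounds

We now prove (1.1). Both the hypothesis and the unknown state will be pure.

### 5.1 Framework

We may refine every measurement to have elements $|e_y\rangle\langle e_y|\,\nu(dy)$ with $e_y$ a unit vector. Any randomness is included in the outcomes. We write $\sum_y$ for integration against the resulting base measure on transcripts.

On input $\psi$, the transcript $y=(y_1,\dots,y_N)$ has likelihood
$$p_y(\psi)=\prod_{i=1}^N|P_i(\psi)|^2,\qquad P_i(\psi)=\langle e_{y_i},\psi^{\otimes t}\rangle.$$
The polynomial $P_i$ may depend on the earlier outcomes.

Put $m=d-1$, and write $\psi=U|1\rangle$ with $U$ Haar-distributed on $U(d)$. For skew-Hermitian $A$, let $\partial_AF(U)=\frac{d}{ds}F(Ue^{sA})|_{s=0}$, and extend this complex-linearly in $A$. For $a=2,\dots,d$, define the conjugate vector fields
$$Z_a=\partial_{|a\rangle\langle1|},\qquad\bar Z_a=-\partial_{|1\rangle\langle a|}.$$
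Derivatives along these fields have Haar integral zero. On functions on projective space, $L=\sum_a\bar Z_aZ_a$ is a positive multiple of the Laplace–Beltrami operator. It generates a Markov semigroup $e^{sL}$ preserving the uniform measure.

If $P$ is a homogeneous holomorphic polynomial of degree $j$ in $\psi$, then $Z_aP$ is its derivative in the direction $U|a\rangle$. Writing $ZP=(Z_aP)_a$, Euler's identity gives
$$\bar Z_aP=0,\qquad\bar Z_aZ_bP=-j\delta_{ab}P,\qquad L|P|^2=|ZP|^2-jm|P|^2.\tag{5.1}$$

Draw the transcript on input $\psi$, and define
$$g_i=\frac{ZP_i}{P_i},\qquad G_i=\sum_{j<i}g_j,\qquad S_i=\frac{\|(Z_aZ_bP_i)_{a,b}\|_2}{|P_i|}.$$
The vectors $Z_a\psi^{\otimes t}$ are orthogonal to each other and to $\psi^{\otimes t}$, and have squared length $t$. Also $|Z_aZ_b\psi^{\otimes t}|^2=t(t-1)(1+\delta_{ab})$.

Let $\mathbb E_i$ denote expectation given $U$ and $y_1,\dots,y_{i-1}$. A nonzero polynomial vanishes on a null set, so completeness of the POVM gives, almost surely,
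$$\mathbb E_ig_i=0,\qquad\mathbb E_ig_ig_i^\dagger=tI_m,\qquad\mathbb E_iS_i^2\le2t^2m^2.\tag{5.2}$$
In particular, $\mathbb E|G_i|^2\le nm$ and
$$\mathbb E|\langle G_i,g_i\rangle|^2\le tnm.\tag{5.3}$$

### 5.2 Bounding the Laplacian of the likelihood

**Lemma 5.1.** We have
$$\sum_y\int|Lp_y|\le C\big(m\sqrt{nt}+n\sqrt m\big)\log(eN).$$

The variable $|g_i|^2$ can have infinite variance, because of the zeros of $P_i$. We bound its lower moments instead.

**Lemma 5.2.** For $1<p<2$,
$$\big(\mathbb E|g_i|^{2p}\big)^{1/p}\le\frac{4tm+\sqrt{tnm}}{2-p}.$$

*Proof of Lemma 5.1.* Apply (5.1) to $\prod_iP_i$ to get
$$\frac{Lp_y}{p_y}=\sum_i\big(|g_i|^2-tm\big)+2\operatorname{Re}\sum_i\langle G_i,g_i\rangle.$$
We must bound the expected absolute value of this expression. By (5.2), both sums are martingales. By (5.3), the second term has $L^2$ norm at most $2n\sqrt m$.

For the first, we use the von Bahr–Esseen inequality [BE65]: martingale differences $X_i$ satisfy $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$ for $1\le p\le2$. Together with Lemma 5.2, it gives
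$$\mathbb E\Big|\sum_i(|g_i|^2-tm)\Big|\le4N^{1/p}\,\frac{4tm+\sqrt{tnm}}{2-p}.$$
Choose $2-p=1/(2\log(eN))$. Then $N^{1/p}\le e^{1/4}\sqrt N$, and the claim follows from $n=Nt$. ∎

*Proof of Lemma 5.2.* Let $\theta=p-1$ and $\zeta>0$. Fix the first $i$ outcomes, and write
$$P=P_i,\quad R=\prod_{j<i}P_j,\quad A=|P|^2+\zeta,\quad B=|ZP|^2,\quad w=B/A.$$
The functions $|R|^2w^\theta\bar PZ_aP$ are continuously differentiable, since $v\mapsto|v|^{2\theta}v$ is. Apply $\bar Z_a$, sum over $a$, and integrate. By (5.1),
$$0=\int|R|^2w^\theta\Big[B-\theta\frac{|P|^2B}A-t(m+\theta)|P|^2+\frac{\theta\bar P}B\sum_{a,b}Z_aP\,Z_bP\,\overline{Z_aZ_bP}+|P|^2\langle G_i,g_i\rangle\Big]dU,$$
where the integrand is zero when $B=0$.

The first two terms in the bracket sum to at least $(1-\theta)B\ge(1-\theta)|P|^2w$. The fourth has modulus at most $|P|^2S_i$. Summing over the outcomes, whose likelihood is $|R|^2|P|^2$, we obtain
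$$(1-\theta)\,\mathbb Ew^p\le\mathbb E\big[w^\theta\big(2tm+S_i+|\langle G_i,g_i\rangle|\big)\big].$$
By Cauchy–Schwarz, (5.2), (5.3) and $2\theta\le p$, the right side is at most
$$(\mathbb Ew^p)^{\theta/p}\big(4tm+\sqrt{tnm}\big).$$
Since $w$ is bounded, we may divide by $(\mathbb Ew^p)^{\theta/p}$, the claim being trivial if this is zero. As $\zeta\downarrow0$, $w$ increases to $|g_i|^2$, and monotone convergence finishes the proof. ∎

### 5.3 Putting things together

*Proof of (1.1).* Fix a pure hypothesis $\phi$. Draw $\psi$ by running the diffusion generated by $L$ from $\phi$ for time $s=\epsilon^2/m$.

Let $x=1-|\langle\phi,\psi\rangle|^2$. Applying (5.1) to $\langle\phi,\psi\rangle$ and to its square gives
$$Lx=m-dx,\qquad Lx^2=2dx-2(d+1)x^2.$$
Since $ds\le1$ and $d\le2m$, it follows that
$$\mathbb Ex=\frac md(1-e^{-ds})\ge\frac{\epsilon^2}2,\qquad\mathbb Ex^2\le dms^2\le2\epsilon^4.$$
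The Paley–Zygmund inequality gives $\Pr[x\ge\epsilon^2/4]\ge1/32$. On that event, the two states are at trace norm distance $2\sqrt x\ge\epsilon$.

Given the hypothesis $\phi$, the tester therefore accepts input $\phi$ with probability at least $.99$, and accepts the random input $\psi$ with probability at most $1-.99/32<.97$. Hence, for every $\phi$,
$$\sum_y\big|(e^{sL}p_y)(\phi)-p_y(\phi)\big|\ge.02.$$

The tester is oblivious, so the functions $p_y$ are the same for every hypothesis. We may thus integrate over $\phi$. Using $e^{sL}p_y-p_y=\int_0^se^{uL}Lp_y\,du$ and the $L^1$-contractivity of $e^{uL}$, Lemma 5.1 gives
$$.02\le s\sum_y\int|Lp_y|\le C\epsilon^2\Big(\sqrt{nt}+\frac n{\sqrt{d-1}}\Big)\log(eN).$$
This proves (1.1) and completes the proof of Theorem 1.3. ∎
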